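\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tol}{\mathsf{tol}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\xL}{x_{\mathsf L}}
\newcommand{\xR}{x_{\mathsf R}}
\newcommand{\GLR}{\Gamma_{\mathsf{LR}}}
\newenvironment{pf}{\par\noindent\underline{Proof:}\ }{\ q.e.d.\par\medskip}

\title{Strongly polynomial minimization of a non-convex quadratic function with logarithmic barriers, up to the threshold of convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a non-convex quadratic function plus logarithmic barriers for a box and for an $\ell_\infty$-trust-region. Neuenhofen solved this problem in weakly polynomial time when half of the box barrier makes the quadratic function convex.

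We require only that the objective is convex. It may then have a degenerate minimizer and fail to be self-concordant. Our method needs $n^{O(1)}\log\log(4+\tau_F/\tol)$ operations on real numbers, where $\tau_F$ is the larger barrier weight and $\tol$ is the tolerance. No other data enter the bound. The method uses the recent strongly polynomial algorithm for linear programming.

We also show that the double logarithm is necessary, and that the problem is NP-hard once the barrier must be enlarged by a fixed factor greater than one to obtain convexity.
\end{abstract}

\section{Introduction}
\subsection{Problem statement}

Let a symmetric matrix $Q\in\R^{n\times n}$, vectors $c,\xL,\xR\in\R^n$, and scalars $\Delta>0$ and $\tau_F\ge\pi_F>0$ be given. Put
\begin{align*}
\hat q(x)&:=\tfrac12x\T Qx+c\T x,\\
\GLR(x)&:=-\one\T\big(\log(x-\xL)+\log(\xR-x)\big),\\
\Gamma_\Delta(x)&:=-\one\T\big(\log(\Delta\one+x)+\log(\Delta\one-x)\big).
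\end{align*}
The problem introduced in \cite{Neu} is
\begin{equation}\tag{\textsf{NCQPBTR}}\label{P}
\min_{x\in\Omega}\ \Phi(x):=\hat q(x)+\tau_F\GLR(x)+\pi_F\Gamma_\Delta(x),
\end{equation}
where $\Omega:=\{x:\xL<x<\xR,\ \|x\|_\infty<\Delta\}$. We seek $\hat x\in\Omega$ with $\Phi(\hat x)-\min\Phi\le\tol$. Our method works under two conditions:
\begin{enumerate}
\item $\Omega$ is non-empty.
\item $\Phi$ is convex on $\Omega$.
\end{enumerate}
Our main result, Theorem~\ref{thm:main}, is that such a point can be computed in
\[
n^{O(1)}\cdot\Lambda\quad\text{operations},\qquad \Lambda:=\log_2\log_2(4+\tau_F/\tol).
\]

Remark: An operation is one of $+,-,\times,/,\sqrt{\ \cdot\ }$ or a comparison, applied to real numbers. Algorithms are deterministic and use finitely many rational constants. As in \cite{Neu}, we count operations and do not bound the lengths of numbers. By \emph{strongly polynomial} we mean that, for a fixed relative tolerance $\tol/\tau_F$, the count is bounded by a polynomial in $n$ alone.

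\subsection{Interpretation of the result}

Define $\psi_\theta:=\hat q+\theta\tau_F\GLR$. The method of \cite{Neu} requires $\psi_{1/2}$ to be convex on $\Omega$ and needs $O(n^{3.5}L)$ operations. Here $L$ grows logarithmically in $\|Q\|$, $\|c\|$, $\|\xL\|$, $\|\xR\|$, $\Delta+1/\Delta$ and $1/\pi_F$. It grows doubly logarithmically in $1/\tol$ and in the reciprocal of the shortest side of $\Omega$. We improve this theorem in two respects.

First, the magnitudes of the data disappear from the bound. The term $\Lambda$ that remains cannot be removed, even for $n=1$ (Theorem~\ref{thm:lower}).

Second, our condition holds whenever $\psi_1$ is convex. For every fixed $\theta>1$ the problem with convex $\psi_\theta$ is NP-hard (Theorem~\ref{thm:hard}). So we reach the exact threshold.

The threshold case is of a different nature from the one in \cite{Neu}. An example is
\[
\Phi(x)=-x^2-\log(1-x^2)=\tfrac12x^4+O(x^6).
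\]
No positive multiple of this function is self-concordant, and Newton's method converges on it only linearly. We retain the doubly logarithmic dependence on $\tol$ on all such instances.

The degree of our polynomial in $n$ is large. For data of moderate magnitude that satisfy the condition of \cite{Neu}, the bound $O(n^{3.5}L)$ is the smaller one.

\subsection{Motivation and earlier work}

Problem \eqref{P} was proposed as the step problem of an interior-point method for nonlinear programming. In that use, barrier weights and trust-region radii tend to zero and Hessians can become nearly singular. One therefore wants a bound that is insensitive to all three effects.

\paragraph{In weakly polynomial methods,} convexity of $\Phi$ suffices for the ellipsoid method \cite{GLS}. Much work has reduced the exponent of $n$ for interior-point methods; see \cite{LSZ} for separable convex objectives and \cite{JKZ} for linear ones. Degenerate objectives such as $\ell_p$-norms are treated in \cite{BCLL}. All these bounds contain a logarithm of the ratio between the range of the data and the tolerance. Doubly logarithmic rates follow from self-concordance \cite{NN}, and are also known for a quadratic function on a Euclidean ball \cite{Ye}.

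\paragraph{In strongly polynomial methods,} separable convex quadratic objectives were handled for network flows by V\'egh \cite{Vegh}, and for integer constraint matrices with short entries by Cui, Li and Miao \cite{CLM}. General linear programming was solved by OpenAI \cite{OAI}, with a smaller exponent obtained by Li, Tang and Fang \cite{LTF}. These algorithms compute solutions that are rational in the data. The solution of \eqref{P} is in general only algebraic.

\paragraph{New approach.} We expand the barriers at the point where their curvature is least. The cubic terms cancel there. What remains is a convex quadratic function plus $4n$ copies of one fixed convex function $\varphi$.

We then follow a central path. Each copy of $\varphi$ has one critical value of the path parameter. Far above this value the copy acts like a flat function, and far below it like a quadratic one. Away from the $4n$ critical values we can take steps whose logarithmic length doubles each time. The idea of charging slow progress to a few events on the path goes back to Vavasis and Ye \cite{VY}.

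\section{Preliminaries}

This section collects the tools. The only outside result on which the method depends is Theorem~\ref{thm:LP}.

\subsection{Notation and definitions}

Put $N:=4n$. All constants in $O(\cdot)$ are absolute. We map each side of $\Omega$ affinely to $(0,1)$, so that from now on $\Omega=(0,1)^n$. After division by $\tau_F$ and removal of a constant, the objective is
\begin{equation}\label{eq:Phi0}
\Phi_0(x)=q_0(x)-\sum_{k=1}^Nw_k\log s_k(x),\qquad s_k(x)=|x_{j(k)}-p_k|,
\end{equation}
with $q_0$ quadratic and $0<w_k\le1$. Each coordinate has four \emph{poles} $p_k$. Two lie in $(-\infty,0]$, one of them at $0$. The other two lie in $[1,\infty)$, one of them at $1$. The \emph{slacks} $s_k$ are affine on $\overline\Omega$.

We write $\gap_f(x):=f(x)-\inf_\Omega f$, and $\|v\|_H^2:=v\T Hv$. Small barrier terms can be removed by the following lemma.

\begin{lem}\label{lem:mid}
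Let $f$ be convex on $\Omega$, and let $\Gamma=-\sum_kv_k\log s_k$ with $0\le v_k\le\sigma$. If $\gap_{f+\Gamma}(x)\le\eta$, then $\gap_f(x)\le2\eta+2N\sigma$.
\end{lem}
\begin{pf}
Let $y\in\Omega$ and $z=(x+y)/2$. Since $s_k(z)\ge s_k(x)/2$,
\[
f(x)+\Gamma(x)-\eta\le f(z)+\Gamma(z)\le\tfrac12\big(f(x)+f(y)\big)+\Gamma(x)+N\sigma .
\]
Hence $f(x)-f(y)\le2\eta+2N\sigma$.
\end{pf}

\subsection{Tools for minimizing quadratic functions over a box}

\begin{thm}[{\cite[Theorem 1]{LTF}}, improving \cite{OAI}]\label{thm:LP}
A linear program with real data, $a$ inequalities and $b$ variables can be solved exactly and deterministically in $O(ba^2+a^{50})$ operations.
\end{thm}

Below, \emph{LP} means a linear program with $O(n)$ variables and constraints. Our method needs a subroutine for quadratic programs over a box, which we now build from LPs. We begin with a counting lemma. The same kind of counting is applied to the minors of a matrix in \cite{OAI}; see \cite[Section 4.2]{LTF}.

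\begin{lem}\label{lem:count}
Fix integers $M,d,h\ge2$ and $\xi\in\R^M$. Consider all numbers $r=P(\xi)/R(\xi)\ge2$, where $P,R$ are integer polynomials of degree at most $d$, each with absolute coefficient sum at most $2^h$. Then $\lfloor\log_2\log_2r\rfloor$ takes only $O(M^2\log(Mdh))$ different values.
\end{lem}
\begin{pf}
Put $J=M+2$, and let $B=2^e$ be the least power of two above $3Jh(2Jd)^M$. Then $e=O(M\log(Mdh))$. Suppose that there are more than $J(e+1)$ values. Then we can select numbers $r_i=P_i(\xi)/R_i(\xi)$, $i=1,\dots,J$, with $r_{i+1}\ge r_i^B$. By induction, $r_i\ge2\prod_{j<i}r_j^{B-1}$.

List the monomials $r^\alpha$, $\alpha\in\{0,\dots,B-1\}^J$, in the order of $\sum_i\alpha_iB^{i-1}$. Each is at least twice its predecessor, so all their subset sums differ. Clearing denominators shows that the $2^{B^J}$ polynomials
\[
\sum_{\alpha\in S}\prod_{i=1}^JP_i^{\alpha_i}R_i^{B-\alpha_i},\qquad S\subseteq\{0,\dots,B-1\}^J,
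\]
are distinct. They have degree at most $JBd$ and integer coefficients of modulus at most $B^J2^{JBh}\le2^{2JBh}$. There are at most $2^{3JBh(2JBd)^M}$ such polynomials. Thus $B\le3Jh(2Jd)^M$, a contradiction.
\end{pf}

The vector $Z(\mu)$ in the next proof is a quadratic analogue of the max central path of Allamigeon, Dadush, Loho, Natura and V\'egh \cite{ADLNV}.

\begin{lem}\label{lem:QP}
Let $f(x)=\frac12x\T Hx+b\T x$ with $H$ positive definite. Its minimizer $\bar x$ over $\overline\Omega$ can be computed with $O(n^{10}\log^3(2n))$ LPs and $O(n^4)$ further operations per LP.
\end{lem}
\begin{pf}
Put $t(x)=(x,\one-x)\in\R^{2n}$. Let $\mathcal P\subset\R^{4n}$ be the polyhedron of all $z=(t(x),y)\ge0$ with $y=(y^+,y^-)$ and $y^+-y^-=\nabla f(x)$. Its coordinates form $2n$ pairs $(t_k,y_k)$. The optimality conditions give $\bar z=(t(\bar x),\bar y)\in\mathcal P$ with $t(\bar x)\T\bar y=0$. On $\overline\Omega$ define the convex function
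\[
G(x):=\max_{v\in\overline\Omega}\nabla f(x)\T(x-v)=x\T Hx+b\T x+\sum_j\max\{0,-\partial_jf(x)\}.
\]
For $(t(x),y)\in\mathcal P$ we have
\begin{equation}\label{eq:G}
\|x-\bar x\|_H^2+\bar y\T t(x)=\nabla f(x)\T(x-\bar x)\le G(x)\le y\T t(x).
\end{equation}
So $G$ vanishes exactly at $\bar x$. We stop as soon as we meet a point with $G=0$.

For $\mu>0$ put
\[
S_k(\mu):=\max\{t_k(x):G(x)\le\mu\},\qquad Y_k(\mu):=\mu/S_k(\mu),\qquad Z:=(S,Y).
\]
Each $S_k$ is positive, concave and non-decreasing. Hence $Z(\mu)$ is non-decreasing. By \eqref{eq:G}, $Z(\mu)\ge\bar z$. We use four procedures.

\emph{Estimation.} Let $G(x)=\mu$ and $H=C\T C$. The function $G_x(v):=G(v)-\|v-x\|_H^2$ is an affine function plus $n$ maxima of two affine functions. Put
\[
P:=\{v\in\overline\Omega:G_x(v)\le\mu,\ \|C(v-x)\|_\infty\le2\sqrt\mu\}.
\]
By \eqref{eq:G}, $\{G\le\mu\}\subseteq P\subseteq\{G\le5n\mu\}$. Compute $\hat S_k:=\max_Pt_k$ by LPs and put $\hat Y_k:=5n\mu/\hat S_k$. Concavity of $S_k$ gives $Z(\mu)\le\hat Z\le5nZ(\mu)$ for $\hat Z=(\hat S,\hat Y)$.

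\emph{Descent.} Let $v$ minimize $G_x$ over $P$. Then $G_x(v)\le G_x(\bar x)\le0$. For $\alpha=1/(8n)$,
\[
G\big(x+\alpha(v-x)\big)\le(1-\alpha)\mu+4n\alpha^2\mu=\big(1-\tfrac1{16n}\big)\mu .
\]
Thus $O(n\log(2n))$ LPs reduce $G$ by a factor $(5n)^6$.

\emph{Rounding.} Consider the $3n$ hyperplanes $x_j=0$, $x_j=1$ and $\partial_jf(x)=0$. Let $\mathcal L$ be the intersection of those that contain the current point. Near this point, $G$ agrees on $\mathcal L$ with a quadratic function $x\T Hx+l\T x+l_0$. Move toward the minimizer of that function on $\mathcal L$. If a new hyperplane is met, stop there and repeat. The dimension of $\mathcal L$ drops each time, and $G$ never increases.

After at most $n+1$ moves we are at the minimizer on some $\mathcal L=\{x:Ax=a\}$, where $A$ consists of independent rows from the hyperplane equations. There
\[
G=\frac{\det\begin{pmatrix}W&g\\g\T&2l_0\end{pmatrix}}{2\det W},\qquad
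W=\begin{pmatrix}2H&A\T\\A&0\end{pmatrix},\quad g=\begin{pmatrix}l\\-a\end{pmatrix}.
\]
All entries are integer affine forms in the entries of $H,b$, with absolute coefficient sums $O(n)$. So Lemma~\ref{lem:count} applies to ratios of two such values, with $M=O(n^2)$, $d=O(n)$ and $h=O(n\log(2n))$.

\emph{Extrapolation.} Let $x^{\nu-1},x^\nu$ be given, with $G$-values $\mu_{\nu-1},\mu_\nu$ and estimates $\hat Z^{\nu-1},\hat Z^\nu$. Put $D_\nu:=\log_2(\mu_{\nu-1}/\mu_\nu)$, and assume $2^{D_\nu}\ge(5n)^4$. From each pair choose a coordinate $i$ with the larger ratio $\hat Z_i^{\nu-1}/\hat Z_i^\nu$. Call the chosen set $\mathcal A$. The two ratios of a pair have product $2^{D_\nu}$. Therefore
\begin{equation}\label{eq:drop}
Z_i(\mu_{\nu-1})/Z_i(\mu_\nu)\ge2^{D_\nu/2}/(5n)\ge2^{D_\nu/4}\qquad(i\in\mathcal A).
\end{equation}
Solve the LP
\[
\min\{\lambda:z\in\mathcal P,\ z_i\le\lambda\hat Z^\nu_i\ (i\in\mathcal A),\ z_i\le\hat Z^\nu_i\ (i\notin\mathcal A)\}.
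\]
Inserting $\bar z$ shows that its value satisfies $\lambda\le\max_{i\in\mathcal A}\bar z_i/Z_i(\mu_\nu)\le1$. By \eqref{eq:G}, its solution has $G\le10n^2\lambda\mu_\nu$.

\emph{The iteration.} Obtain $x^0$ by rounding the center of the cube, and $x^1$ from $x^0$ by descent and rounding. Obtain each further $x^{\nu+1}$ by extrapolation, descent and rounding. Then $\mu_{\nu+1}\le\lambda\mu_\nu/(5n)^4$, so the assumption on $D_\nu$ persists.

Put $a_i(\nu):=\log_2(Z_i(\mu_\nu)/\bar z_i)\in[0,\infty]$. This is non-increasing in $\nu$. If $\mu_{\nu+1}>0$, the bound on $\lambda$ and \eqref{eq:drop} give an index $i$ with
\[
a_i(\nu)\le D_{\nu+1},\qquad a_i(\nu-1)-a_i(\nu)\ge D_\nu/4 .
\]
Let $\kappa_\nu:=\lfloor\log_2D_\nu\rfloor$. By Lemma~\ref{lem:count}, $\kappa_\nu$ takes $K=O(n^4\log(2n))$ values. Suppose $\kappa_{\nu+1}\le\kappa_\nu=\kappa$. Then $a_i(\nu)\in[0,2^{\kappa+1})$, and $a_i$ has just dropped by at least $2^{\kappa-2}$. This happens at most $8$ times for each pair $(i,\kappa)$. So $\kappa_\nu$ fails to increase at most $32nK$ times, and it cannot increase $K$ times in a row. The iteration therefore ends after $O(nK^2)$ rounds, each with $O(n\log(2n))$ LPs.
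\end{pf}

We need a near-minimizer whose slacks are almost as large as possible.

\begin{cor}\label{cor:center}
Let $f$ be as above, with minimum $\bar f$ over $\overline\Omega$, and let $\sigma>0$. At the same order of cost we can compute $\hat x\in\Omega$ such that
\begin{enumerate}
\item[(a)] $f(\hat x)\le\bar f+N\sigma$;
\item[(b)] if $z\in\overline\Omega$, $A\ge1$ and $f(z)\le\bar f+A\sigma$, then $s_k(z)\le NA\,s_k(\hat x)$ for all $k$.
\end{enumerate}
\end{cor}
\begin{pf}
With $H=C\T C$ put
\[
P:=\{v\in\overline\Omega:\nabla f(\bar x)\T(v-\bar x)\le\sigma,\ \|C(v-\bar x)\|_\infty\le\sqrt{2\sigma}\}.
\]
It contains every $v\in\overline\Omega$ with $f(v)\le\bar f+\sigma$, and $f\le\bar f+(1+n)\sigma$ on $P$. Let $v^k$ maximize $s_k$ over $P$, and let $\hat x$ be the average of these $N$ points. This gives (a). In (b) the point $\bar x+(z-\bar x)/A$ lies in $P$, so $Ns_k(\hat x)\ge s_k(v^k)\ge s_k(z)/A$. Applying (b) to an interior point $z$ shows $\hat x\in\Omega$.
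\end{pf}

\subsection{Tools for estimating the remainder of the logarithm}

For $u<1$ define
\[
\varphi(u):=-\log(1-u)-u-\frac{u^2}2-\frac{u^3}3 .
\]
Then
\[
\varphi'(u)=\frac{u^3}{1-u},\qquad\varphi''(u)=u^2\gamma(u),\qquad\gamma(u):=\frac2{1-u}+\frac1{(1-u)^2}.
\]
So $\varphi$ is convex and non-negative. We also use
\begin{gather*}
E(u):=\min\{u^4,|u|^3\},\qquad\rho(u):=\min\{|u|,1-u\},\\
D_\varphi(v,u):=\varphi(v)-\varphi(u)-\varphi'(u)(v-u).
\end{gather*}
The function $E$ is defined on all of $\R$. It satisfies $\lambda^3E(u)\le E(\lambda u)\le\lambda^4E(u)$ for $\lambda\ge1$.

\begin{lem}\label{lem:phi}
Let $u,v<1$, with $u\ne0$ in (c) and (d).
\begin{enumerate}
\item[(a)] If $u\le\frac12$, then $|\varphi'(u)|\le2\min\{|u|^3,u^2\}$ and $\varphi(u)\le E(u)$.
\item[(b)] $E(u)\le\varphi''(u)\rho(u)^2\le8E(u)$.
\item[(c)] If $|v-u|\le\rho(u)/2$, then $\varphi''(u)/16\le\varphi''(v)\le16\varphi''(u)$ and $|\varphi'''(v)|\le128\varphi''(u)/\rho(u)$.
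\item[(d)] $D_\varphi(v,u)\ge\frac1{32}E(u)\min\{\frac12,|v-u|/\rho(u)\}^2$.
\item[(e)] $E(v)\le\max\{16E(u),32D_\varphi(v,u)\}$.
\end{enumerate}
\end{lem}
\begin{pf}
Part (a) follows from the formula for $\varphi'$ and integration. In (b), the quotient $\varphi''\rho^2/E$ equals $|u|\gamma(u)$ for $u\le-1$, equals $\gamma(u)$ on $[-1,\frac12]\setminus\{0\}$, and equals $(3-2u)/u^2$ on $[\frac12,1)$. Each expression lies in $[1,8]$ on its range.

For (c), note that $|(\log\varphi'')'(t)|\le2/|t|+2/(1-t)\le4/\rho(t)$, and that $\rho$ is $1$-Lipschitz. The integral of this bound between $u$ and $v$ is at most $4\log2$. Both claims follow.

Part (d) follows from (b) and (c) when $|v-u|\le\rho(u)/2$. It extends to all $v$ because $D_\varphi(v,u)$ increases as $v$ moves away from $u$.

Part (e) is clear if $|v|\le2|u|$. Otherwise $v/2$ lies between $u$ and $v$. For $t$ between $v/2$ and $v$, part (b) gives $\varphi''(t)\ge E(t)/t^2\ge E(v)/(4v^2)$. Hence $D_\varphi(v,u)=\int_u^v(v-t)\varphi''(t)\,dt\ge E(v)/32$.
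\end{pf}

\section{The method}

The method has three phases. Phase~1 replaces the objective, up to a negligible error, by a function $F$ that is a sum of convex terms. Phase~2 computes a first point near the central path of $F$. Phase~3 follows this path down to the parameter
\[
\sigma_E:=\frac{\min\{1,\tol/\tau_F\}}{10N}.
\]
We write $\ell:=\log_2\log_2(1/\sigma_E)$ and note that $\ell=O(\Lambda\log N)$. After the three phases we state the overall result and discuss its limits.

\subsection{Phase 1}

We replace each weight in \eqref{eq:Phi0} by $\max\{w_k,\sigma_E\}$ and keep the name $w_k$. The resulting objective $\Phi_1$ is still convex. For each coordinate $j$ define
\[
\chi_j(t):=\sum_{k:\,j(k)=j}\frac{w_k}{(p_k-t)^3},\qquad0<t<1 .
\]
This is half the third derivative of the barrier in that coordinate.

\begin{lem}\label{lem:m}
In $O(n\ell)$ operations we can compute $m\in\Omega$ with $|\chi_j(m_j)|\le\sigma_E$ for all $j$, and numbers $\omega_k\in[w_k^{1/3},2w_k^{1/3}]$ for all $k$. The point $m$ satisfies $w_k/|p_k-m_{j(k)}|^3\le17$ for all $k$.
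\end{lem}
\begin{pf}
The function $\chi=\chi_j$ increases strictly from $-\infty$ to $\infty$. After testing the sign of $\chi(\frac12)$ and reflecting if necessary, we may assume that its root satisfies $t^*\le\frac12$. At $t^*$ the two right poles contribute at most $16$. Hence $\sigma_E/(t^*)^3\le16$, and so $t^*\ge\sigma_E$.

Bisection of $[\sigma_E,\frac12]$ at geometric means finds a point with relative error $e:=|t-t^*|/t^*\le0.01$ in $O(\ell)$ steps. For $e\le0.01$, each distance $|p_k-t|$ is within one percent of $|p_k-t^*|\ge t^*$. On this interval we therefore have $\max|\chi''|/(2\min\chi')\le3/t^*$ and $|\chi(t)|\le13e/\sigma_E^3$. A Newton step thus takes $e$ to at most $3e^2$, and $O(\ell)$ steps give $|\chi|\le\sigma_E$.

At $m_j$, the two poles on one side have distance at least $\frac12$ and contribute at most $16$ in modulus. The other two then contribute at most $17$ in modulus. This proves the last claim.

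For $\omega_k$, start at $\omega=1$ and repeat $\omega:=(w_k\omega)^{1/4}$ until $\omega^3\le8w_k$. Each step replaces $\omega/w_k^{1/3}$ by its fourth root, so $O(\ell)$ steps suffice.
\end{pf}

Define the affine functions
\[
u_k(x):=1-\frac{s_k(x)}{s_k(m)}=\frac{x_{j(k)}-m_{j(k)}}{p_k-m_{j(k)}}.
\]
Then $\Omega=\{x:u_k(x)<1\text{ for all }k\}$. By Lemma~\ref{lem:m},
\begin{equation}\label{eq:17}
w_kE(u_k(x))\le17\qquad(x\in\Omega).
\end{equation}
Let $q$ be the second-order Taylor polynomial of $\Phi_1$ at $m$. It is convex because $\Phi_1$ is convex. Its constant term is never needed. From the definition of $\varphi$,
\begin{equation}\label{eq:F}
\Phi_1(x)=F(x)+\frac13\sum_j\chi_j(m_j)(x_j-m_j)^3,\qquad F:=q+\sum_kw_k\varphi(u_k).
\end{equation}
Thus $|\Phi_1-F|\le n\sigma_E/3$ on $\Omega$, and it remains to minimize $F$.

\subsection{Phase 2}

For $\sigma>0$ put
\[
F_\sigma:=F-\sigma\sum_k\log(1-u_k).
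\]
The functions $F$ and $F_\sigma$ tend to infinity at the boundary of $\Omega$, so they attain their minima in $\Omega$. We call $x$ \emph{$\sigma$-central} if $\gap_{F_\sigma}(x)\le\sigma$. By Lemma~\ref{lem:mid},
\begin{equation}\label{eq:central}
x\text{ is $\sigma$-central}\quad\Longrightarrow\quad\gap_F(x)\le3N\sigma .
\end{equation}
Phase 2 computes a $1$-central point by a predictor and a corrector. We describe both for general $\sigma$, since Phase 3 uses them again.

\subsubsection{The corrector}

Write $g_k(u):=w_k\varphi(u)-\sigma\log(1-u)$, so that $F_\sigma=q+\sum_kg_k(u_k)$. At the current point $x$, with $u_k=u_k(x)$, compute
\begin{gather*}
h_k:=g_k''(u_k)+\sqrt{\sigma w_k\gamma(u_k)},\qquad
K:=\nabla^2q+\sum_kh_k\nabla u_k\nabla u_k\T,\\
\lambda:=\big(\nabla F_\sigma(x)\T K^{-1}\nabla F_\sigma(x)/\sigma\big)^{1/2}.
\end{gather*}
The corrector stops if $\lambda\le10^{-4}/\sqrt N$. Otherwise it replaces $x$ by
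\[
x-\alpha K^{-1}\nabla F_\sigma(x),\qquad\alpha:=\frac1{10(1+\lambda)},
\]
and repeats. The square root in $h_k$ compensates for the missing self-concordance.

\begin{lem}\label{lem:corr}
Started at a point with $\gap_{F_\sigma}\le A\sigma$, $A\ge1$, the corrector stays in $\Omega$ and stops after $O(NA)$ steps. Whenever it stops, the current point is $\sigma$-central.
\end{lem}
\begin{pf}
Fix $k$ and omit this index. Put $R:=\sqrt{\sigma/h}$ and $\gamma=\gamma(u)$. The definition of $h$ gives $R\le1-u$ and $w\gamma R^2\le h$. Let $|\delta|\le R/2$. Passing from $u$ to $u+\delta$ changes $\gamma$ and $(1-u)^{-2}$ by factors in $[\frac49,4]$. Hence
\begin{equation}\label{eq:up}
g''(u+\delta)\le4w\gamma\,(2u^2+R^2/2)+\frac{4\sigma}{(1-u)^2}\le10h .
\end{equation}
Also $\int_0^1(1-t)(u+t\delta)^2dt=\frac{u^2}2+\frac{u\delta}3+\frac{\delta^2}{12}\ge\frac{u^2+\delta^2}{42}$. Taylor's formula therefore gives
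\[
g(u+\delta)-g(u)-g'(u)\delta\ge\tfrac1{100}\big(g''(u)\delta^2+w\gamma\delta^4\big).
\]
If $|\delta|=R/2$, then $h\delta^2=\sigma/4$. So one of $g''(u)\delta^2$ and $\sqrt{\sigma w\gamma}\,\delta^2$ is at least $\sigma/8$. In either case,
\begin{equation}\label{eq:low}
g(u+\delta)-g(u)-g'(u)\delta\ge\sigma/6400\qquad(|\delta|=R/2).
\end{equation}

A step $v$ of the corrector has $\|v\|_K^2=\alpha^2\lambda^2\sigma\le\sigma/100$. It changes each $u_k$ by at most $R_k/10$, so it stays in $\Omega$. By \eqref{eq:up}, it lowers $F_\sigma$ by at least
\[
\alpha\lambda^2\sigma-5\alpha^2\lambda^2\sigma\ge\frac{\lambda^2\sigma}{20(1+\lambda)} .
\]
This is at least a constant times $\sigma/N$, which bounds the number of steps.

Now suppose that the corrector stops. Let $H=\nabla^2q$, and consider the compact box $V:=\{v:|\nabla u_k\T v|\le R_k/2\text{ for all }k\}$. For $v\in V$ we have $x+v\in\Omega$ and $\|v\|_K\le\|v\|_H+\sqrt{N\sigma}/2$. Consequently
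\[
\nabla F_\sigma(x)\T v+\tfrac12\|v\|_H^2\ge-\tfrac12\lambda^2\sigma-\tfrac12\lambda\sqrt N\sigma\ge-10^{-4}\sigma .
\]
Thus $F_\sigma(x+v)\ge F_\sigma(x)-10^{-4}\sigma$ on $V$. On the boundary of $V$, \eqref{eq:low} improves this to $F_\sigma(x+v)>F_\sigma(x)$. By convexity the minimizer lies in $x+V$, and so $x$ is $\sigma$-central.
\end{pf}

\subsubsection{The predictor}

The predictor is given $\sigma^{1/3}$ and a label \emph{flat} or \emph{curved} for each $k$. A curved index comes with an anchor $a_k<1$, $a_k\ne0$. Put
\[
r_k:=\max\{(\sigma/w_k)^{1/4},\,2\sigma^{1/3}/\omega_k\},\qquad\text{so that}\qquad\sigma\le w_kE(r_k)\le16\sigma .
\]
We replace $w_k\varphi$ by a quadratic function $T_k$:
\begin{itemize}
\item If $k$ is flat, $T_k(u):=\frac12\sigma u^2/r_k^2$.
\item If $k$ is curved, $T_k$ is the second-order Taylor polynomial of $w_k\varphi$ at $a_k$.
\end{itemize}
The model $f:=q+\sum_kT_k(u_k)$ is strictly convex. The predictor returns the point $\hat x$ of Corollary~\ref{cor:center} for $f$ and $\sigma$.

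\begin{lem}\label{lem:pred}
There is an absolute constant $C_0\ge1$ with the following property. Let $z$ minimize $F_\sigma$, and put $\zeta_k:=u_k(z)$. For curved $k$ put
\[
e_k:=w_k\varphi''(a_k)\rho(a_k)^2,\qquad\theta_k:=|\zeta_k-a_k|/\rho(a_k).
\]
Assume that
\begin{align*}
&w_kE(\zeta_k)\le100N\sigma&&\text{for flat }k,\\
&e_k\ge C_0N^3\sigma\quad\text{and}\quad e_k\theta_k^3\le\sigma&&\text{for curved }k.
\end{align*}
Then $\gap_{F_\sigma}(\hat x)=O(N^8)\,\sigma$.
\end{lem}
\begin{pf}
Let $b_k:=T_k''>0$ and $\epsilon_k:=w_k\varphi-T_k$. Then $F=f+\sum_k\epsilon_k(u_k)$. We omit the index $k$ when treating a single term.

\emph{Step 1: the slope of the error.} We claim that
\begin{equation}\label{eq:slope}
\epsilon'(\zeta)\,\delta\le\tfrac14b\delta^2+O(N^2)\,\sigma\qquad\text{for all }\delta\le1-\zeta .
\end{equation}
We use the inequality $y\delta\le\frac14b\delta^2+y^2/b$.

Let $k$ be curved. Then $\theta\le\frac14$, because $C_0N^3\ge64$. Lemma~\ref{lem:phi}(c) gives $|\epsilon'(\zeta)|\le64b(\zeta-a)^2/\rho(a)$. So $\epsilon'(\zeta)^2/b\le4096e\theta^4\le1024\sigma$, and \eqref{eq:slope} follows.

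Let $k$ be flat, and put $B:=(100N)^{1/3}$. From $wE(Br)\ge B^3\sigma\ge wE(\zeta)$ we get $|\zeta|\le Br$. Here $b=\sigma/r^2$ and $\epsilon'(\zeta)=w\varphi'(\zeta)-b\zeta$, with $(b\zeta)^2/b\le B^2\sigma$. If $\zeta\le\frac12$, Lemma~\ref{lem:phi}(a) gives
\[
w|\varphi'(\zeta)|\le2wE(Br)/(Br)\le32B^3\sigma/r .
\]
Hence $\epsilon'(\zeta)^2/b=O(B^6)\sigma=O(N^2)\sigma$. If $\zeta>\frac12$, we use $\delta\le1-\zeta$ instead and obtain $w\varphi'(\zeta)\delta\le w\zeta^3\le2wE(\zeta)\le200N\sigma$. This proves \eqref{eq:slope}.

\emph{Step 2: comparison of $\hat x$ and $z$.} Let $y\in\overline\Omega$ and $\delta_k:=u_k(y)-\zeta_k\le1-\zeta_k$. Since $\nabla F_\sigma(z)=0$,
\[
\nabla F(z)\T(y-z)=-\sigma\sum_k\frac{\delta_k}{1-\zeta_k}\ge-N\sigma .
\]
Convexity of $q$ and \eqref{eq:slope} now give
\[
f(y)-f(z)\ge-N\sigma+\sum_k\big(\tfrac12b_k\delta_k^2-\epsilon_k'(\zeta_k)\delta_k\big)\ge\tfrac14\sum_kb_k\delta_k^2-O(N^3)\,\sigma .
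\]
So $z$ minimizes $f$ over $\overline\Omega$ up to $O(N^3)\sigma$. Write $\hat u_k:=u_k(\hat x)$. Corollary~\ref{cor:center}(b), and Corollary~\ref{cor:center}(a) with the choice $y=\hat x$, yield
\begin{equation}\label{eq:close}
\frac{1-\zeta_k}{1-\hat u_k}=O(N^4),\qquad b_k(\hat u_k-\zeta_k)^2\le C'N^3\sigma .
\end{equation}
The absolute constant $C'\ge1$ does not depend on $C_0$. We choose $C_0:=16C'$.

\emph{Step 3: the value of the error.} For curved $k$ we have $e=b\rho(a)^2$, so \eqref{eq:close} gives $|\hat u-\zeta|\le\rho(a)/4$. Both $\zeta$ and $\hat u$ thus lie within $\rho(a)/2$ of $a$. In that range $|\epsilon(v)|\le22e\,(|v-a|/\rho(a))^3$, by Lemma~\ref{lem:phi}(c). Hence
\[
|\epsilon(\hat u)|+|\epsilon(\zeta)|=O\big(e\theta^3+b(\hat u-\zeta)^2\big)=O(N^3)\,\sigma .
\]

For flat $k$, \eqref{eq:close} gives $|\hat u|=O(N^{3/2})r$, and so $wE(\hat u)=O(N^6)\sigma$. Moreover
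\[
\epsilon(\hat u)-\epsilon(\zeta)\le w\big(\varphi(\hat u)-\varphi(\zeta)\big)+\tfrac12B^2\sigma .
\]
If $\hat u\le\frac12$, the first term is at most $wE(\hat u)$, by Lemma~\ref{lem:phi}(a). If $\hat u>\frac12$, then $w\le16wE(\hat u)$. In this case we use that $\varphi$ increases on $[0,1)$ and that $\varphi'(t)\le1/(1-t)$ for all $t<1$. This gives
\[
\varphi(\hat u)-\varphi(\zeta)\le\max\Big\{0,\log\frac{1-\zeta}{1-\hat u}\Big\}=O(\log N).
\]
In all cases $\epsilon_k(\hat u_k)-\epsilon_k(\zeta_k)\le O(N^7)\sigma$. Finally,
\[
F_\sigma(\hat x)-F_\sigma(z)=f(\hat x)-f(z)+\sum_k\big(\epsilon_k(\hat u_k)-\epsilon_k(\zeta_k)\big)+\sigma\sum_k\log\frac{1-\zeta_k}{1-\hat u_k},
\]
and the right-hand side is at most $O(N^8)\sigma$.
\end{pf}

By Lemmas~\ref{lem:corr} and~\ref{lem:pred}, there is an absolute constant $C_1$ such that, under the assumptions of Lemma~\ref{lem:pred}, the corrector started at $\hat x$ stops within $C_1N^9$ steps.

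In Phase 2 we take $\sigma=1$ and label all indices flat. The assumptions hold by \eqref{eq:17}. So one predictor and one corrector produce a $1$-central point, whatever the magnitudes of the data.

\subsection{Phase 3}

Put $\beta:=C_2N$, where $C_2$ is a sufficiently large absolute integer, and put $\sigma_i:=\beta^{-3i}$ for $i\in\mathbb Z$. Given a $\sigma_i$-central point $x$, an \emph{attempt of length $d$} tries to compute a $\sigma_{i+d}$-central point.

For $d=1$ we run the corrector for $\sigma_{i+1}$ from $x$. We have
\[
F_{\sigma_{i+1}}=\beta^{-3}F_{\sigma_i}+(1-\beta^{-3})F .
\]
By \eqref{eq:central}, the initial gap is at most $\sigma_{i+1}+3N\sigma_i=O(N^4)\sigma_{i+1}$. This attempt always succeeds, after $O(N^5)$ steps.

For $d\ge2$ we use the labels
\begin{equation}\label{eq:label}
k\text{ is curved, with }a_k:=u_k(x),\quad\Longleftrightarrow\quad w_kE(u_k(x))\ge100N\sigma_i .
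\end{equation}
We run the predictor for $\sigma_{i+d}$ and then at most $C_1N^9$ corrector steps. The attempt \emph{succeeds} if the corrector stops. By Lemma~\ref{lem:corr}, its output is then $\sigma_{i+d}$-central.

For the analysis, let $x^*$ minimize $F$ and put $u_k^*:=u_k(x^*)$. The \emph{critical values} are
\[
E_k^*:=w_kE(u_k^*),\qquad k=1,\dots,N.
\]
They are fixed by the instance, and the algorithm does not know them.

\begin{lem}\label{lem:jump}
An attempt of length $d\ge2$ from a $\sigma_i$-central point succeeds if no critical value lies in $(\sigma_{i+d},\sigma_{i-3d})$.
\end{lem}
\begin{pf}
Put $\sigma:=\sigma_{i+d}$ and $\eta:=\sigma/\sigma_i\le\beta^{-3}$. Let $z$ and $\zeta_k$ be as in Lemma~\ref{lem:pred}. Since $\nabla F(x^*)=0$ and all terms of $F$ are convex, $w_kD_\varphi(u_k(y),u_k^*)\le\gap_F(y)$ for all $y\in\Omega$. With \eqref{eq:central} this gives
\begin{equation}\label{eq:breg}
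w_kD_\varphi(u_k(x),u_k^*)\le3N\sigma_i,\qquad w_kD_\varphi(\zeta_k,u_k^*)\le3N\sigma .
\end{equation}
We verify the assumptions of Lemma~\ref{lem:pred} for each $k$.

Suppose $E_k^*\le\sigma$. Lemma~\ref{lem:phi}(e) and \eqref{eq:breg} give $w_kE(u_k(x))\le96N\sigma_i$ and $w_kE(\zeta_k)\le96N\sigma$. So $k$ is labelled flat and satisfies the assumption.

Suppose $E_k^*\ge\sigma_{i-3d}=\sigma_i\eta^{-3}$. For large $C_2$,
\[
\vartheta:=(96N\sigma_i/E_k^*)^{1/2}\le(96N\eta^3)^{1/2}\le\tfrac1{16}.
\]
By Lemma~\ref{lem:phi}(d) and \eqref{eq:breg}, both $u_k(x)$ and $\zeta_k$ lie within $\vartheta\rho(u_k^*)$ of $u_k^*$. It follows that $E_k^*/2\le w_kE(u_k(x))\le2E_k^*$. As $E_k^*\ge\beta^9\sigma_i$, the index $k$ is labelled curved.

We have $\rho(a_k)\ge\frac{15}{16}\rho(u_k^*)$, and so $\theta_k\le3\vartheta$. Lemma~\ref{lem:phi}(b) gives $E_k^*/2\le e_k\le16E_k^*$. For large $C_2$ we conclude that $e_k\ge\beta^9\sigma/2\ge C_0N^3\sigma$ and
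\[
e_k\theta_k^3\le432E_k^*\vartheta^3\le432\,(96N)^{3/2}\eta^{1/2}\sigma\le432\,(96/C_2)^{3/2}\sigma\le\sigma .
\]
Both assumptions for a curved index hold.
\end{pf}

Phase 3 starts with $i=0$ and $d=1$. After a success we accept the new point, increase $i$ by $d$, and double $d$. After a failure we keep $x$ and $i$, and halve $d$. We stop when $\sigma_i\le\sigma_E$. The numbers $\beta^{-i}$ and $\beta^{-d}$ are stored, and are updated by multiplication, squaring and square roots.

\begin{lem}\label{lem:attempts}
Phase 3 makes $O(N\ell)$ attempts.
\end{lem}
\begin{pf}
Let $I$ be the least integer with $\sigma_I\le\sigma_E$. Then $\log_2(4I)=O(\ell)$. A length $d\ge2$ is attempted only after a success of length $d/2$ that did not end the phase. So all attempted lengths are powers of two not exceeding $2I$.

Fix $d\ge2$. By Lemma~\ref{lem:jump}, a failure of length $d$ can occur only when $i$ lies in one of at most $N$ fixed open intervals of length $4d$. Between two failures of length $d$ there is a success of length $d/2$, so $i$ advances by at least $d/2$. Hence there are at most $8N$ failures of length $d$, and at most $8N\log_2(2I)$ failures altogether.

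The number of successes exceeds the number of failures by the binary logarithm of the final value of $d$. This is at most $\log_2(4I)$.
\end{pf}

\subsection{Algorithm and complexity in summary}

Algorithm~\ref{alg} assembles the three phases. It never evaluates a logarithm.

\begin{algorithm}[ht]
\caption{Solver for \eqref{P}}\label{alg}
\begin{algorithmic}[1]
\State \textit{Phase 1:} bring the problem into the form \eqref{eq:Phi0}
\State $w_k:=\max\{w_k,\sigma_E\}$ for all $k$
\State compute $m$ and $\omega_k$ by Lemma~\ref{lem:m}, and form $F$ as in \eqref{eq:F}
\State \textit{Phase 2:} $x:=$ result of predictor and corrector for $\sigma=1$, all indices flat
\State \textit{Phase 3:} $i:=0$, $d:=1$
\While{$\sigma_i>\sigma_E$}
  \If{$d=1$}
    \State run the corrector for $\sigma_{i+1}$ from $x$
  \Else
    \State run the predictor for $\sigma_{i+d}$ with the labels \eqref{eq:label}
    \State from its output, run at most $C_1N^9$ corrector steps for $\sigma_{i+d}$
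  \EndIf
  \If{the corrector stopped, at a point $x'$}
    \State $x:=x'$, $i:=i+d$, $d:=2d$
  \Else
    \State $d:=d/2$
  \EndIf
\EndWhile
\State \Return $x$, in the original coordinates
\end{algorithmic}
\end{algorithm}

\begin{thm}[Main result]\label{thm:main}
Let $\Omega$ be non-empty, let $\Phi$ be convex on $\Omega$, and let $\tol>0$. Algorithm~\ref{alg} returns $\hat x\in\Omega$ with
\[
\Phi(\hat x)-\min_\Omega\Phi\le\tol .
\]
It solves $O(n^{12}\Lambda)$ linear programs with $O(n)$ variables and constraints, and performs $O(n^{16}\Lambda)$ further operations. With the solver of Theorem~\ref{thm:LP}, the total number of operations is
\[
O\big(n^{62}\log\log(4+\tau_F/\tol)\big).
\]
\end{thm}
\begin{pf}
\emph{Accuracy.} The final point is $\sigma$-central for some $\sigma\le\sigma_E$. By \eqref{eq:central} and \eqref{eq:F},
\[
\gap_{\Phi_1}(\hat x)\le3N\sigma_E+\tfrac23n\sigma_E\le4N\sigma_E .
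\]
The difference $\Phi_1-\Phi_0$ is a barrier with weights at most $\sigma_E$. So Lemma~\ref{lem:mid} gives $\gap_{\Phi_0}(\hat x)\le10N\sigma_E\le\tol/\tau_F$.

\emph{Complexity.} Phase 1 costs $O(n^2+n\ell)$ operations. Phases 2 and 3 call the predictor and the corrector $O(N\ell)=O(n\log(2n)\Lambda)$ times, by Lemma~\ref{lem:attempts}. A predictor needs $O(n^{10}\log^3(2n))$ LPs and $O(n^4)$ further operations per LP. A corrector makes $O(N^9)$ steps of cost $O(n^3)$. Each LP costs $O(n^{50})$.
\end{pf}

\subsection{Limits of further improvement}

We first show that the convexity condition is at the threshold. This statement refers to rational data and the usual bit model.

\begin{thm}\label{thm:hard}
Fix $\theta>1$. It is NP-hard to solve \eqref{P} to tolerance $\tol$ on instances for which $\psi_\theta=\hat q+\theta\tau_F\GLR$ is convex on $\Omega$. This holds even when $\Omega=(-1,1)^n$ and $\tau_F,\pi_F,\tol$ are constants that depend only on $\theta$.
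\end{thm}
\begin{pf}
Consider a system $Ay=0$, $y\in\{-1,1\}^n$, in which each equation sets a sum of four variables to zero. Deciding its solvability is the positive 2-in-4 satisfiability problem, which is NP-complete by Schaefer's dichotomy theorem \cite{Sch}.

Choose rational $\tau_F\in[\frac12,1)$ and $r\in(0,1)$ with $\theta\tau_F\ge1/(1-r^2)$. Put $\pi_F=1-\tau_F$, $\xL=-\one$, $\xR=\one$, $\Delta=1$, $\tol=r^4/16$, and
\[
\hat q(x)=\|Ax\|_2^2-\|x\|_2^2/(1-r^2).
\]
Since $\nabla^2\GLR\succeq2I$, the function $\psi_\theta$ is convex. Let $g(t):=-\log(1-t)-t/(1-r^2)$. Then $g'(r^2)=0$ and $g''\ge1$ on $[0,1)$. Therefore
\[
\Phi(x)=\|Ax\|_2^2+\sum_jg(x_j^2)\ge ng(r^2)+\|Ax\|_2^2+\tfrac12\sum_j(x_j^2-r^2)^2 .
\]
If the system has a solution $y$, then $\min\Phi=\Phi(ry)=ng(r^2)$. Any point $x$ within tolerance then satisfies $\|Ax\|_\infty\le r^2/4$ and $\big||x_j|-r\big|\le r/\sqrt8$. So
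\[
\|A\operatorname{sign}(x)\|_\infty\le r/4+\sqrt2<2 .
\]
The entries of $A\operatorname{sign}(x)$ are even integers, and hence they vanish. Testing $\operatorname{sign}(x)$ thus decides the system.
\end{pf}

Next we show that the dependence on $\tol$ is optimal. Lower bounds of this order go back to Renegar \cite{Ren}, for approximating zeros of polynomials. We give an argument that also covers square roots.

\begin{thm}\label{thm:lower}
Let $n=1$, $Q=c=\Delta=\xR=1$, $\xL=-1$ and $\tau_F=\pi_F=\frac12$. Consider any algorithm that solves this instance for every input $\tol>0$. There is a constant $C$ such that it uses at least $C^{-1}\log_2\log_2(1/\tol)$ operations for all sufficiently small $\tol$.
\end{thm}
\begin{pf}
Here $\Phi(x)=\frac12x^2+x-\log(1-x^2)$ is strongly convex. Its minimizer $\alpha$ is a root of $x^3+x^2-3x-1$, which is irreducible over $\Q$.

Suppose the algorithm halts after $T$ operations for $\tol=t_0$. Let $X$ be the set of all $t>0$ for which it follows the same path of computation. This set is defined by an existential formula with $O(T)$ variables and $O(T)$ polynomials of degree at most two, whose integer coefficients are bounded in terms of the algorithm. By quantifier elimination \cite[Chapter 14]{BPR}, $X$ is described by the signs of univariate integer polynomials whose coefficients have bit length $2^{O(T)}$. For a suitable $C$, their non-zero roots have modulus at least $2^{-2^{CT}}$.

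Assume $t_0<2^{-2^{CT}}$. Then $X\supseteq(0,t_0]$, and the computed numbers are semi-algebraic functions of $t$ on this interval. Their germs at $0^+$ lie in a field obtained from $\Q(t)$ by successive quadratic extensions.

For each field in this tower, the finite limits of its elements as $t\to0^+$ form its residue field. The residue field of $\Q(t)$ is $\Q$, and a quadratic extension has residue degree at most two. So the limit of the output has degree a power of two over $\Q$. But this limit is $\alpha$, which has degree three. Hence $t_0\ge2^{-2^{CT}}$, as claimed.
\end{pf}

\section{Outlook}

We have shown that every convex instance of \eqref{P} can be solved in a number of operations that is polynomial in $n$ and doubly logarithmic in the relative tolerance. The convexity condition cannot be relaxed by a constant factor unless $\mathrm P=\mathrm{NP}$, and the double logarithm cannot be lowered.

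The exponent of $n$ is far from practical, and we have made no attempt to optimize it. Phases 2 and 3 need only $O(N\ell)$ quadratic models. Almost all of the cost lies in solving these independently of the data, so any better subroutine for Corollary~\ref{cor:center} improves the method directly.

Two questions remain open. One is whether the factor $N$ in Lemma~\ref{lem:attempts} can be reduced when many critical values are distinct. The other is whether the method can be run with rounded numbers of polynomial length at the same operation count.

\begin{thebibliography}{99}
\bibitem{ADLNV} X.~Allamigeon, D.~Dadush, G.~Loho, B.~Natura and L.~A. V\'egh. Interior point methods are not worse than simplex. In \emph{Proc. FOCS}, 2022.
\bibitem{BPR} S.~Basu, R.~Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Second edition, Springer, 2006.
\bibitem{BCLL} S.~Bubeck, M.~B. Cohen, Y.~T. Lee and Y.~Li. An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. arXiv:1711.01328, 2017.
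\bibitem{CLM} B.~Cui, H.~Li and X.~Miao. Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465, 2026.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{JKZ} S.~Jiang, R.~Kyng and G.~Z\"ocklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.
\bibitem{LSZ} Y.~T. Lee, Z.~Song and Q.~Zhang. Solving empirical risk minimization in the current matrix multiplication time. In \emph{Proc. COLT}, 2019.
\bibitem{LTF} Y.~Li, J.~Tang and C.~Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.
\bibitem{NN} Yu.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{Neu} M.~Neuenhofen. Weakly polynomial efficient minimization of a non-convex quadratic function with logarithmic barriers in a trust-region. arXiv:1806.06936, 2018.
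\bibitem{OAI} OpenAI. Preprint giving a strongly polynomial algorithm for linear programming, 2026. Cited after \cite{LTF}.
\bibitem{Ren} J.~Renegar. On the worst-case arithmetic complexity of approximating zeros of polynomials. \emph{J. Complexity}, 3:90--113, 1987.
\bibitem{Sch} T.~J. Schaefer. The complexity of satisfiability problems. In \emph{Proc. STOC}, 1978.
\bibitem{VY} S.~A. Vavasis and Y.~Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. \emph{Math. Programming}, 74:79--120, 1996.
\bibitem{Vegh} L.~A. V\'egh. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. \emph{SIAM J. Comput.}, 45:1729--1761, 2016.
\bibitem{Ye} Y.~Ye. A new complexity result on minimization of a quadratic function with a sphere constraint. In \emph{Recent Advances in Global Optimization}, Princeton University Press, 1992.
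\end{thebibliography}

\end{document}
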